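\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathcal{P}_p}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Generalized Poincar\'e and Transport-Divergence Inequalities via a Single Infimal Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Gouic and Tournus showed that, for $1<p,q<\infty$, the $(q',p')$-Poincar\'e inequality is equivalent, up to a factor $p$, to an inequality between the distance $W_p$ and the $\chi^q$ divergence. We give a short proof, valid for every probability measure on $\R^d$. The harder implication follows from Kantorovich duality and one pointwise inequality for an infimal convolution. It uses no optimal plan, optimal potential or evolution equation. The converse is a direct linearization. We also show that, for each $p$, the factors $1$ and $p$ in the comparison are the best ones that hold for all measures and all $q$. Under a moment assumption, the argument covers convex Poincar\'e inequalities as well.
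\end{abstract}

\section{Introduction}

Otto and Villani \cite{OV} placed Talagrand's transport inequality between the log-Sobolev and Poincar\'e inequalities. When the relative entropy is replaced by the $\chi^2$ divergence, the transport inequality becomes equivalent to the Poincar\'e inequality. Jourdain \cite{Jou} proved this on the line, Ding \cite{Ding} and Ledoux \cite{Led18} treated higher dimensions, and Liu \cite{Liu} improved the constant.

Le Gouic and Tournus \cite{LT} recently extended the equivalence to the $(q',p')$-Poincar\'e inequalities, a family studied in particular by Milman \cite{Mil}. The purpose of this note is to give a simpler proof of their theorem.

\subsection{Generalized Poincar\'e inequalities}

Throughout, $\mu$ is a Borel probability measure on $\R^d$, and $\|\cdot\|_r$ is the norm of $L^r(\mu)$. The exponents $p,q$ lie in $(1,\infty)$, and $p',q'$ are their conjugates.

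Call $f\in L^{q'}(\mu)$ \emph{centered} if $\int|f|^{q'-2}f\ud\mu=0$. For any $f\in L^{q'}(\mu)$, the function $c\mapsto\|f-c\|_{q'}^{q'}$ is convex, differentiable and coercive. It therefore has a minimizer, and $f-c$ is centered exactly when $c$ is a minimizer.

\begin{definition}
The \emph{$(q',p')$-Poincar\'e inequality} with constant $C>0$ is
\begin{equation}\label{P}\tag{P}
C\|f\|_{q'}\le\|\nabla f\|_{p'}\qquad\text{for all centered } f\in L^{q'}(\mu)\cap C^1(\R^d).
\end{equation}
We write $C^P_{q',p'}$ for the supremum of such $C$, with $\sup\emptyset=0$.
\end{definition}

\subsection{Transport and divergence}

Let $\Pp$ be the set of probability measures on $\R^d$ with a finite moment of order $p$. Set
\[
W_p^p(\mu,\nu)=\inf_{X\sim\mu,\ Y\sim\nu}\E|X-Y|^p,
\qquad
\chi^q(\nu|\mu)=\Big\|\frac{\mathrm d\nu}{\mathrm d\mu}-1\Big\|_q^q,
\]
with $\chi^q(\nu|\mu)=\infty$ unless $\nu\ll\mu$.

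\begin{definition}
The \emph{$(p,q)$-transport-divergence inequality} with constant $C>0$ is
\begin{equation}\label{T}\tag{T}
C\,W_p(\mu,\nu)\le\chi^q(\nu|\mu)^{1/q}\qquad\text{for all }\nu\in\Pp.
\end{equation}
We write $C^T_{p,q}$ for the supremum of such $C$.
\end{definition}

The main proof uses one result of optimal transport, Kantorovich duality \cite[Theorem 1.3]{Vil}. For any probability measures $\mu,\nu$ on $\R^d$, it states that, in $[0,\infty]$,
\begin{equation}\label{dual}
\frac{W_p^p(\mu,\nu)}{p}=\sup\Big\{\int\psi\ud\mu-\int\varphi\ud\nu:\ \psi,\varphi\in C_b(\R^d),\ \psi(x)-\varphi(y)\le\frac{|x-y|^p}{p}\Big\}.
\end{equation}

\subsection{Main result}

\begin{theorem}[Le Gouic and Tournus \cite{LT}]\label{main}
For every probability measure $\mu$ on $\R^d$ and all $p,q\in(1,\infty)$,
\[
C^T_{p,q}\le C^P_{q',p'}\le p\,C^T_{p,q}.
\]
The dependence on $p$ is optimal: for each $p$, neither of the factors $1$ and $p$ can be replaced by a better one that is independent of $\mu$ and $q$.
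\end{theorem}

The examples in \cite{LT} concern the order of growth of these factors as $p\to\infty$. Propositions~\ref{upper} and~\ref{lower} recover that order and also give the exact statement above.

For the upper bound, the existing arguments are of two kinds. In \cite{LT}, \eqref{P} is applied to an optimal Kantorovich potential, whose gradient is read off an optimal plan. The computation is short, but it rests on the existence and differentiability of the potential. It also calls for an approximation argument, which is not given there: the potential is not known beforehand to lie in $L^{q'}(\mu)$, and it need not be $C^1$, even for $\mu$ uniform on an interval.

The other route is to bound $W_p(\mu,\nu)$ by $p$ times a dual Sobolev norm of $\mu-\nu$. This estimate is due to Peyre \cite{Pey} for $p=2$ and to Ledoux \cite[Theorem 2]{Led17} for general $p$; see \cite{BG} for other convex costs. Their proofs integrate along a path of measures from $\mu$ to $\nu$. Peyre uses the Benamou--Brenier formula, and Ledoux uses the Hamilton--Jacobi equation for the Hopf--Lax semigroup.

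Our contribution is a direct proof of this estimate, with no path and no optimal plan or potential. Given any pair in \eqref{dual}, we take the infimal convolution of $\varphi$ with a cost $p$ times larger than the one in the constraint. The surplus controls the gradient pointwise. The resulting inequality is convex, so it survives mollification, and singular measures need no separate treatment. An infimal convolution with an enlarged cost also appears in Golse's proof of the triangle inequality for $W_p$ \cite{Gol}.

For the lower bound, \cite{LT} passes through three lemmas and a proposition on the Legendre transforms of the two sides of \eqref{T}. We observe that the linearization of Otto and Villani \cite{OV}, used by Jourdain \cite{Jou} for $p=q=2$, works directly for all exponents.

Section~\ref{sec:proof} proves Theorem~\ref{main}, each implication being followed by its optimality. Section~\ref{sec:convex}, which is not needed for that theorem, treats convex test functions.

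\section{Equivalence of the two inequalities}\label{sec:proof}

\subsection{From Poincar\'e to transport-divergence}

\begin{theorem}\label{PtoT}
If \eqref{P} holds with constant $C$, then \eqref{T} holds with constant $C/p$.
\end{theorem}

\begin{proof}
Fix $\nu$ with $K:=\chi^q(\nu|\mu)^{1/q}/C<\infty$. For $f\in L^{q'}(\mu)\cap C^1$, choose $c$ so that $f-c$ is centered. As in \cite{LT}, H\"older's inequality and \eqref{P} give
\begin{equation}\label{holder}
\int f\ud(\mu-\nu)=\int(f-c)\Big(1-\frac{\mathrm d\nu}{\mathrm d\mu}\Big)\ud\mu\le K\|\nabla f\|_{p'}.
\end{equation}

Let $(\psi,\varphi)$ be any pair as in \eqref{dual}, and set
\[
u(x)=\min_{y\in\R^d}\big\{\varphi(y)+|x-y|^p\big\}.
\]
Only points $y$ with $|x-y|^p\le2\sup|\varphi|$ compete in the minimum, so it is attained, and $u$ is bounded and Lipschitz. Suppose that $u$ is differentiable at $x$, and let $y$ be a minimizer for $x$. The function $\varphi(y)+|\cdot-y|^p$ touches $u$ from above at $x$, so $|\nabla u(x)|=p|x-y|^{p-1}$. The constraint in \eqref{dual} gives $u(x)-\psi(x)\ge|x-y|^p/p'$. Since also $u\le\varphi$, we obtain
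\begin{equation}\label{key}
\psi+\frac1{p'}\Big|\frac{\nabla u}{p}\Big|^{p'}\le u\le\varphi
\end{equation}
Lebesgue-almost everywhere, by Rademacher's theorem.

Let $\psi_\eps,u_\eps,\varphi_\eps$ be the convolutions of $\psi,u,\varphi$ with a smooth probability density supported in $B(0,\eps)$. By Jensen's inequality, they satisfy \eqref{key} at every point. Put $s=\|\nabla u_\eps\|_{p'}/p$. Using \eqref{key}, then \eqref{holder}, then Young's inequality,
\[
\int\psi_\eps\ud\mu-\int\varphi_\eps\ud\nu
\le\int u_\eps\ud(\mu-\nu)-\frac{s^{p'}}{p'}
\le pKs-\frac{s^{p'}}{p'}
\le\frac{(pK)^p}{p}.
\]
Let $\eps\to0$ by dominated convergence. Then \eqref{dual} gives $W_p(\mu,\nu)\le pK$.
\end{proof}

Part (i) of the next result is a version of the example in \cite{LT}. Part (ii) reaches the exact factor by using heavier tails.

\begin{proposition}[Optimality of the factor $p$]\label{upper}
Let $p>1$.
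\begin{enumerate}
\item[(i)] For the exponential law and every $q\ge p$, one has $C^P_{q',p'}/C^T_{p,q}\ge(p/e-1)/q'$.
\item[(ii)] For every $\lambda<p$, there is a law on $\R$ such that $C^P_{q',p'}/C^T_{p,q}>\lambda$ for all large $q$.
\end{enumerate}
In both cases the two constants are positive and finite.
\end{proposition}

\begin{proof}
For $0\le a<1/p$, let $\mu$ be the law on $[0,\infty)$ with tail $S(x)=(1+ax)^{-1/a}$, read as $e^{-x}$ when $a=0$. Then $S(x)\ud x=w\ud\mu$, where $w(x)=1+ax$. Let $q\ge p$, define $r\in(p,\infty]$ by $1/r=1/p-1/q$, and assume $\|w\|_r<\infty$.

We bound $C^P_{q',p'}$ as in the usual proof of Hardy's inequality. Let $f\in C^1$ be centered and $g=f-f(0)$. Integrating $|g(x)|^{q'}\le q'\int_0^x|g|^{q'-1}|f'|$ against $\mu$ gives
\[
\|g\|_{q'}^{q'}\le q'\int|g|^{q'-1}|f'|\,w\ud\mu\le q'\|g\|_{q'}^{q'-1}\|f'\|_{p'}\|w\|_r.
\]
As $\|f\|_{q'}\le\|g\|_{q'}<\infty$, we get $C^P_{q',p'}\ge1/(q'\|w\|_r)$.

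Next, let $\nu$ be $\mu$ conditioned to lie below its median, which is at most $1$ because $S(1)\le1/2$. Then $\chi^q(\nu|\mu)=1$, so $C^T_{p,q}\le1/W_p(\mu,\nu)$. By Theorem~\ref{PtoT}, both constants are thus positive and finite. Minkowski's inequality gives $W_p(\mu,\nu)\ge\|x\|_p-1$, whence
\begin{equation}\label{ratio}
\frac{C^P_{q',p'}}{C^T_{p,q}}\ge\frac{\|x\|_p-1}{q'\|w\|_r}.
\end{equation}

If $a=0$, then $w=1$ and $\|x\|_p\ge p\,S(p)^{1/p}=p/e$, which proves (i). If $a>0$, then $\|w\|_b^b=1/(1-ab)$ for $1\le b<1/a$. Hence $\|w\|_r$ is finite for large $q$. As $q\to\infty$, the right-hand side of \eqref{ratio} tends to
\[
\frac{\|x\|_p-1}{\|w\|_p}\ge\frac{\|x\|_p-1}{1+a\|x\|_p}.
\]
As $a\uparrow1/p$, we have $\|w\|_p\to\infty$, hence $\|x\|_p\to\infty$, and the last quotient tends to $p$. This proves (ii).
\end{proof}

\begin{remark}
For a fixed pair $(p,q)$ a smaller factor may be available. Liu \cite{Liu} obtains $\sqrt2$ when $p=q=2$ and $\mu$ has a positive $C^1$ density.
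\end{remark}

\subsection{From transport-divergence to Poincar\'e}

\begin{theorem}\label{TtoP}
If \eqref{T} holds with constant $C$, then so does \eqref{P}.
\end{theorem}

\begin{proof}
By \eqref{T}, $\mu$ is at finite $W_p$ distance from its conditioning on a large ball, so $\mu\in\Pp$.

Let $g\in C^1_c(\R^d)$ and $\eps>0$. There is $M<\infty$ such that
\[
g(x)-g(y)\le\big(|\nabla g(x)|+\eps\big)|x-y|+M|x-y|^p\qquad\text{for all }x,y.
\]
This follows from the uniform continuity of $\nabla g$ when $|x-y|$ is small, and from the boundedness of $g$ otherwise. Let $h$ be bounded with $\int h\ud\mu=0$. For small $t>0$, the measure $\nu_t=(1-th)\mu$ belongs to $\Pp$. Integrate the last inequality against a coupling of $\mu$ and $\nu_t$, apply H\"older's inequality, and take the infimum over couplings:
\[
t\int gh\ud\mu\le\big(\|\nabla g\|_{p'}+\eps\big)W_p(\mu,\nu_t)+M\,W_p^p(\mu,\nu_t).
\]
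By \eqref{T}, $W_p(\mu,\nu_t)\le t\|h\|_q/C$. Divide by $t$, let $t\to0$, and then let $\eps\to0$. As $p>1$,
\begin{equation}\label{lin}
C\int gh\ud\mu\le\|\nabla g\|_{p'}\|h\|_q.
\end{equation}
By density, \eqref{lin} holds for every $h\in L^q(\mu)$ of mean zero.

Now let $f\in C^1$ be centered, so that $h=|f|^{q'-2}f$ is such a function. Fix $\theta\in C^1_c(\R^d)$ with $0\le\theta\le1$ and $\theta(0)=1$, and set $g_n(x)=\theta(x/n^2)\,n\sin(f(x)/n)$. Then $g_n\to f$ pointwise, $|g_n|\le|f|$, and $|\nabla g_n|\le|\nabla f|+\sup|\nabla\theta|/n$. Dominated convergence in \eqref{lin} gives $C\|f\|_{q'}^{q'}\le\|\nabla f\|_{p'}\|f\|_{q'}^{q'-1}$, which is \eqref{P}.
\end{proof}

As in \cite{LT}, the example for this bound is the uniform law. We use the known link between the $W_p$ distance to this law and the $L^p$ discrepancy (see Graham \cite{Gra}), and prove the part that we need.

\begin{proposition}[Optimality of the factor $1$]\label{lower}
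For the uniform law on $[0,1]$ and all $p,q\in(1,\infty)$, one has $C^T_{p,q}=C^P_{q',p'}\in[1,\infty)$.
\end{proposition}

\begin{proof}
A centered $f\in C^1$ satisfies $\|f\|_{q'}\le\|f-f(0)\|_{q'}\le\|f'\|_{p'}$, so $C:=C^P_{q',p'}\ge1$. Testing $f(x)=x-1/2$ shows that $C<\infty$.

Let $\nu=(1+h)\mu$ be a probability measure with $h\in L^q(\mu)$. Put $H(x)=\int_0^xh$ on $[0,1]$ and $H=0$ elsewhere. Since $H(0)=H(1)=0$, the function $H$ is continuous. The distribution function $x+H(x)$ of $\nu$ pushes $\nu$ forward to $\mu$, so
\[
W_p^p(\mu,\nu)\le\int_0^1|H|^p(1+H')\ud x=\|H\|_p^p.
\]
Take $f\in C^1$ with $f'=|H|^{p-2}H$. An integration by parts and \eqref{holder} give
\[
\|H\|_p^p=\int f\ud(\mu-\nu)\le\frac{\|h\|_q}{C}\,\|H\|_p^{p-1}.
\]
Thus $C\,W_p(\mu,\nu)\le\|h\|_q$, that is, $C^T_{p,q}\ge C$. Theorem~\ref{TtoP} gives equality.
\end{proof}

Theorems~\ref{PtoT} and~\ref{TtoP}, with Propositions~\ref{upper} and~\ref{lower}, prove Theorem~\ref{main}.

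\section{Convex test functions and weak transport}\label{sec:convex}

Write $\eta\preceq\nu$ if the probability measures $\eta,\nu$ have finite first moments and $\int f\ud\eta\le\int f\ud\nu$ for all convex $f$. Following \cite{GRST,LT}, set
\[
\overline{\mathcal T}_p(\nu|\mu)=\inf_{X\sim\mu,\ Y\sim\nu}\E\big|X-\E[Y|X]\big|^p,
\qquad
\tilde\chi^q(\nu|\mu)=\inf_{\eta\preceq\nu}\chi^q(\eta|\mu).
\]
Let $C^{cP}_{q',p'}$ be the best constant in \eqref{P} restricted to convex $f$. Let $C^{cT}_{p,q}$ be the best constant in \eqref{T} with $\overline{\mathcal T}_p^{1/p}$ and $\tilde\chi^q$ in place of $W_p$ and $\chi^q$.

We use the duality theorem \cite[Theorem 2.11(3)]{GRST}. If $\mu,\nu$ have finite first moments, then $\overline{\mathcal T}_p(\nu|\mu)/p$ is the supremum of $\int\psi\ud\mu-\int\varphi\ud\nu$, where $\varphi$ is convex, Lipschitz and bounded below, and $\psi(x)=\inf_y\{\varphi(y)+|x-y|^p/p\}$.

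The next statement is the convex equivalence of \cite{LT}, with a moment assumption added.

\begin{theorem}\label{convex}
If $\mu$ has a finite moment of order $\max(p,q')$, then
\[
C^{cT}_{p,q}\le C^{cP}_{q',p'}\le p\,C^{cT}_{p,q}.
\]
\end{theorem}

\begin{proof}
Assume the convex Poincar\'e inequality with constant $C$. Let $\nu\in\Pp$ and $\eta\preceq\nu$, with $K:=\chi^q(\eta|\mu)^{1/q}/C<\infty$. For a pair $(\psi,\varphi)$ as above, define $u$ as in the proof of Theorem~\ref{PtoT}. The minimum is attained, $\psi$ and $u$ are convex and Lipschitz, and \eqref{key} holds with the same proof. The function $u_\eps$ is smooth, convex and in $L^{q'}(\mu)$, so the argument for \eqref{holder} gives
\[
\int u_\eps\ud(\mu-\nu)\le\int u_\eps\ud(\mu-\eta)\le K\|\nabla u_\eps\|_{p'}.
\]
As before, $\int\psi_\eps\ud\mu-\int\varphi_\eps\ud\nu\le(pK)^p/p$. The mollifications converge uniformly, so $\overline{\mathcal T}_p(\nu|\mu)^{1/p}\le pK$. Taking the infimum over $\eta$ proves the upper bound.

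Conversely, assume the weak transport inequality with constant $C$. Let $f\in C^1$ be convex and centered, with $\|\nabla f\|_{p'}<\infty$, and let $\nu_t=(1-th)\mu$ be as in the proof of Theorem~\ref{TtoP}. For $X\sim\mu$ and $Y\sim\nu_t$, convexity gives
\[
t\int fh\ud\mu=\E[f(X)-f(Y)]\le\E\big[\nabla f(X)\cdot(X-\E[Y|X])\big].
\]
H\"older's inequality, the infimum over couplings and $\tilde\chi^q\le\chi^q$ yield \eqref{lin} with $g=f$. By density we may take $h=|f|^{q'-2}f$, which proves the lower bound.
\end{proof}

\begin{remark}
Some moment assumption is needed here. For the Cauchy law, the only convex functions in $L^{q'}(\mu)$ are constants, so $C^{cP}_{q',p'}=\infty$. However, $\overline{\mathcal T}_p(\nu|\mu)=\infty$ for every $\nu\in\Pp$, so $C^{cT}_{p,q}=0$.
\end{remark}

\section{Conclusion}

Each half of the equivalence of Le Gouic and Tournus comes from integrating one pointwise inequality: \eqref{key} in one direction, and a first-order Taylor bound in the other. Neither half requires regularity of $\mu$. The factor $1$ is attained for every pair $(p,q)$, and the factor $p$ is the best one that is uniform in $q$. We have not determined the best upper factor for a fixed pair.

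\end{document}
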